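\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\V}{\mathbb V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\hP}{\widehat P}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Reg}{Reg}

\title{Logarithm-Free Minimax Regret in Stationary MDPs\\ via Adaptive Quantile Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For tabular Markov decision processes (MDPs) with a time-independent transition kernel, the best known regret bounds exceed the classical lower bounds by logarithmic factors. We remove these factors. With $S$ states, $A$ actions and rewards in $[0,1]$, and after a polynomial burn-in, the minimax expected regret is $\Theta(H\sqrt{SAK})$ over $K$ episodes of length $H$. It is $\Theta(\sqrt{DSAT})$ over $T$ steps in average-reward MDPs of diameter at most $D$. The algorithm is value iteration with a quantile adjustment whose level is set by relative visit counts, an idea taken from recent work on Bayesian risk MDPs. It uses no variance estimates. The analysis rests on two facts: optimal values change little when the horizon is shifted, and the schedule prevents visit counts from growing abruptly. If only the total reward of an episode is bounded by one, the same method has leading term $\sqrt{SAK\log\min\{S,H\}}$.
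\end{abstract}

\section{Introduction}
An online reinforcement learning (RL) agent must decide how much benefit of the doubt to give to actions it has seldom tried. The usual rule gives enough that, with high probability, no value is ever underestimated. This puts a logarithm in the regret. Consider \emph{stationary} (time-homogeneous) MDPs, in which one kernel governs every step. \citet{jaksch} proved the lower bound $\Omega(\sqrt{DSAT})$ for average reward, and its episodic counterpart is $\Omega(H\sqrt{SAK})$. Both have been matched up to logarithmic factors \citep{azar,zhangji}. To our knowledge, neither has been matched up to a constant.

For multi-armed bandits the logarithm was removed by \citet{moss}. For episodic MDPs whose kernel may change at every step, it was recently removed by \citet{zamirlog}, who obtain $O(\sqrt{H^3SAK})$ for large $K$. On a stationary MDP that rate is too large by a factor $\sqrt H$. It is also not evident that the stationary problem should behave in the same way. When only the total reward of an episode is bounded, the bandit rate $\sqrt{SAK}$ cannot be attained with a universal constant for all $S,A,H,K$ \citep{harder}.

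Sharing one kernel across steps creates two further sources of logarithms. First, the samples of one state--action pair are used to estimate the means of $H$ different value functions. The agent tends to use the pair at the step where its estimate is most favorable, and a union bound over steps costs $\sqrt{\log H}$. Second, successive visits to a pair have different variances $\sigma_n^2$. The usual bound $\sum_n\sigma_n/\sqrt n\le(\sum_n\sigma_n^2)^{1/2}(\sum_n1/n)^{1/2}$ then costs another logarithm, and it is tight for some orders of visits.

We start from the adaptive quantile schedule of \citet{song}. To trade robustness against exploration in Bayesian RL, they replace the expectation in the Bellman backup by a posterior quantile. They make its tail probability proportional to the pair's visit count relative to the average count. Rarely visited pairs are then evaluated in the upper tail, and optimism is withdrawn from frequently visited ones. We show that a smooth version of this schedule solves the frequentist minimax problem. Our contributions are as follows.

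\begin{enumerate}
\item We prove that shifting the horizon by $\tau$ steps changes the optimal values by a function whose total variance along any policy is $O(|\tau|/H)$. This replaces the union bound over steps by a convergent chaining sum.
\item We design a schedule whose adjustment depends only on visit counts. We prove that it limits the growth of its own counts, which removes the logarithm coming from $\sum_n1/n$.
\item We obtain expected regret $O(H\sqrt{SAK})$ and $O(\sqrt{DSAT})$ with universal constants, plus lower-order terms. This determines both minimax rates after a polynomial burn-in. Under a bound on the total reward alone, the leading term has no logarithm of $K$ or $A$.
\end{enumerate}

\subsection{Related Work}
For stationary episodic MDPs, UCBVI has a leading term of order $H\sqrt{SAK}\log(SAHK)$ \citep{azar}. Under a total-reward bound, \citet{mvp} obtain $\sqrt{SAK}+S^2A$ up to logarithms, and \citet{zhou} obtain $\widetilde O(\sqrt{SAK}+S^8A^3)$ without dependence on $H$. For step-dependent kernels, \citet{settling} match the lower bound of \citet{domingues} up to logarithms for every $K$. For average reward, the rate $\widetilde O(\sqrt{DSAT})$ and refinements of it are due to \citet{zhangji}, \citet{boone} and \citet{zamirvar}.

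Confidence levels that depend on the ratio of a count to a time scale go back to \citet{lai}, and they underlie MOSS and its anytime version \citep{moss,degenne}. Posterior quantiles were used for exploration in MDPs by \citet{tiapkin}. The closest work is \citet{zamirlog}, whose bonuses adapt to both counts and estimated variances. Like them, we allow underestimation and average it under an occupancy measure.

Several other devices are borrowed. For large counts our adjustment decays like $1/N$, as do the bonuses of \citet{kolter} and \citet{leeoh}. The latter introduced the trade of such a bonus against a multiple of the variance, and our treatment of second-order terms is close to theirs. Rounding the monotone sequence of optimal values, and bounding their total deviation, follow ideas of \citet{zhou}; we need these only for the total-reward model. Planning with a truncated span comes from \citet{fruit} and \citet{hong}. All versions used here are proved below. We believe the time-shift chaining and the count-growth argument to be new.

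\section{Stationary MDPs and Quantile Backups}
\subsection{The Models}
Let $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$, and write $x=(s,a)$ for a pair. The reward $r(x)\ge0$ is known, and the law $P_x$ of the next state is unknown. For $f:\mathcal S\to\mathbb R$, let $P_xf$ and $\V_x(f)$ be its mean and variance under $P_x$, and let $\spn(f)=\max f-\min f$. The letter $C$ denotes a universal constant that may change between occurrences.

\paragraph{Episodic Interaction.}
Each episode has $H$ steps and starts from a state drawn independently from a fixed unknown law $\mu$. The optimal values are $V^*_{H+1}=0$ and $V_h^*(s)=\max_a\{r(x)+P_xV^*_{h+1}\}$. Put $\gap_h(x)=V^*_h(s)-r(x)-P_xV^*_{h+1}\ge0$. If policy $\pi_k$ is used in episode $k$, then
\[
\Reg(K)=\E\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_1^k)=\E\sum_{k=1}^K\sum_{h=1}^H\gap_h(x_h^k).
\]

\paragraph{Average-Reward Interaction.}
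There is a single trajectory. The agent knows an integer $D\ge1$ such that every state can be reached from every other in expected time at most $D$. The optimal gain $g^*$ and a bias $V^*$ satisfy $g^*+V^*(s)=\max_a\{r(x)+P_xV^*\}$ \citep{puterman}. Summing $V^*(s)\ge P_xV^*-g^*$ along a fastest route gives $\spn(V^*)\le Dg^*$. We take $\min V^*=0$. With $\gap(x)=g^*+V^*(s)-r(x)-P_xV^*\ge0$,
\begin{equation}\label{eq:avgreg}
\Reg(T)=Tg^*-\E\sum_{t=1}^Tr(x_t)\le\E\sum_{t=1}^T\gap(x_t)+\spn(V^*).
\end{equation}

\begin{assumption}\label{ass}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The interaction is episodic and $r\le1/H$.
\item The interaction is episodic and $V_1^*(s)\le1$ for every $s$.
\item The interaction is average-reward and $r\le1/D$. In this case we set $H:=D$.
\end{enumerate}
\end{assumption}
Rewards in $[0,1]$ reduce to (a) or (c) after division by $H$. In every case, $V_h^*$ or $V^*$ takes values in $[0,1]$.

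\subsection{Quantile Adjustments}
Suppose a pair has been visited $N$ times, and let $f$ take values in $[0,1]$. \citet{song} show that the $\alpha$-quantile of $P_xf$ under their Dirichlet posterior exceeds the posterior mean by at most
\begin{equation}\label{eq:quantile}
\sqrt{\frac2N\ln\frac1{1-\alpha}}.
\end{equation}
We add this closed-form adjustment to the empirical mean. The posterior only motivates the formula, and no prior enters our guarantees.

\subsection{Regularity of the Optimal Values in Time}
Let $W_t$ be the optimal value with $t$ steps remaining, with $W_t=0$ for $t\le0$. Stationarity gives $V_h^*=W_{H-h+1}$, and it defines $W_t$ also for $t>H$.

\begin{proposition}\label{prop:shift}
In cases (a) and (b), every policy and initial state satisfy
\[
\text{(i)}\quad\E\sum_{h=1}^H\V_{x_h}(V^*_{h+1})\le3,
\qquad
\text{(ii)}\quad\E\sum_{h=1}^HP_{x_h}\bigl|V^*_{h+1}-V^*_{h+1}(s_h)\bigr|\le2S.
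\]
In case (a) they also satisfy, for every integer $|\tau|\le2H$,
\[
\text{(iii)}\quad\E\sum_{h=1}^H\V_{x_h}(W_{H-h+\tau}-W_{H-h})\le\frac{10|\tau|}H.
\]
\end{proposition}
The proof is in Appendix~\ref{app:shift}. By (iii), value functions at nearby steps are close in the same variance measure that governs regret. No mixing assumption is needed.

\section{Online RL via a Relative-Count Schedule}
\subsection{The Quantile Schedule}
Time is divided into epochs $j=0,1,\dots$, and epoch $j$ has $2^jH$ steps. In the episodic cases it consists of episodes $2^j,\dots,2^{j+1}-1$. Set $\ell=2$ in cases (a) and (c), and $\ell=2+\ln\min\{S,H\}$ in case (b). Define
\[
\nu_j=\frac{2^j}{SA},\qquad c_j=\sqrt{\ell\nu_j},\qquad\lambda_j=\sqrt{\ell/\nu_j},\qquad
\Gamma_j=SAc_j=2^j\lambda_j=\sqrt{\ell SA2^j}.
\]
Thus $\nu_j$ is the average number of visits per pair in the epoch, divided by $H$. A pair with count $N\ge1$ has relative count $\varrho=N/\nu_j$, and we give it the level
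\begin{equation}\label{eq:schedule}
\alpha=1-\Bigl(\frac{\varrho}{1+\varrho}\Bigr)^{2\ell}.
\end{equation}
The adjustment \eqref{eq:quantile} then equals $2b_j(N)$, where $b_j(n)=\sqrt{\ell\ln(1+\nu_j/n)/n}$. On $(0,\infty)$, the function $b_j(n)$ decreases and $nb_j(n)$ increases. Together with $\ln(1+u)\le\min\{u,\sqrt u\}$ and $\sqrt{\ln2}>0.8$, this gives
\begin{equation}\label{eq:b}
\frac{0.8\,c_j}{n\vee\nu_j}\le b_j(n)\le\frac{c_j}n,\qquad\int_0^{\nu_j}b_j(n)\,dn\le4c_j.
\end{equation}
The schedule of \citet{song} has a fixed floor, whereas \eqref{eq:schedule} withdraws optimism smoothly. The resulting lower bound in \eqref{eq:b} is what will control the growth of the counts.

\subsection{Planning and Algorithm}
Let $L_j=\ln(4^{j+1}S^2AH^2)$ and $\beta_j=50SL_j$. Given the current counts $N(x)$ and empirical laws $\hP_x$, define
\[
(\cQ f)(x)=\min\Bigl\{12,\ r(x)+\hP_xf+2b_j(N(x))+\frac{2\beta_j}{N(x)}\Bigr\},
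\]
with $(\cQ f)(x)=12$ if $N(x)=0$. An \emph{episodic plan} is
\begin{equation}\label{eq:planE}
V_{H+1}=0,\qquad V_h(s)=\max_a(\cQ V_{h+1})(s,a).
\end{equation}
For average reward, let $\gamma_j=1-1/(12\cdot2^jD)$. A plan is a pair $(g,u)$ with
\begin{equation}\label{eq:planA}
g+u(s)=\max_a\bigl(\cQ(\gamma_ju)\bigr)(s,a),\qquad g\ge0,\quad\min u=0.
\end{equation}
To see that one exists, consider
\[
V\mapsto\Bigl(\max_a\min\bigl\{12+\gamma_j\min V,\ r(x)+\gamma_j\hP_xV+2b_j(N(x))+2\beta_j/N(x)\bigr\}\Bigr)_{s\in\mathcal S},
\]
where the second entry is $+\infty$ if $N(x)=0$. This map is a sup-norm contraction and preserves nonnegativity. Its fixed point $V$ gives $g=(1-\gamma_j)\min V$ and $u=V-\min V$. We assume that plans are computed exactly.

Under a plan built from counts $N$, call a step \emph{doubling} if it is the $(N(x)+1)$st play of its pair $x$ under that plan.

\begin{algorithm}[ht]
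\caption{Adaptive Quantile Value Iteration (AQ-VI)}
\begin{algorithmic}[1]
\For{epochs $j=0,1,\dots$}
\State \emph{Episodic:} solve \eqref{eq:planE} before each episode, using all data so far.
\State \emph{Average reward:} solve \eqref{eq:planA} at the start of the epoch and after each doubling step.
\State At every step, play an action that attains the maximum in the current plan.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}
Draw in advance an i.i.d.\ sequence from each $P_x$, and let the $n$th visit to $x$ use its $n$th entry. Let $\hP_{x,n}$ be the empirical law of the first $n$ entries. In statements about epoch $j$, the index $n$ ranges over $1,\dots,2^{j+1}H$, which covers every positive count in that epoch. Let $\cE_j$ be the event that
\begin{equation}\label{eq:crude}
|(\hP_{x,n}-P_x)f|\le\frac{\V_x(f)}{72}+\frac{\beta_j}n
\qquad\text{for all $x$, $n$ and all $f$ with }\spn(f)\le13.
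\end{equation}
For a deterministic $f$ with $\spn(f)\le1$, define on $\cE_j$
\begin{align*}
Z_x(f)&=\max_n\bigl[(P_x-\hP_{x,n})f-b_j(n)-\beta_j/n\bigr]_+,\\
\xi_x(f)&=\max_n\bigl[\,|(\hP_{x,n}-P_x)f|-\lambda_j\V_x(f)-\beta_j/n\bigr]_+\big/\,b_j(n),
\end{align*}
and set both to zero off $\cE_j$. Their dependence on $j$ is suppressed. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\begin{lemma}[One-step errors]\label{lem:one}
We have $\PP(\cE_j^c)\le1/(2^jH)$ and $\E Z_x(f)\le5\lambda_j\V_x(f)$. For a finite deterministic family $\mathcal F$ of functions of span at most one,
\[
\Bigl\|\max_{f\in\mathcal F}\xi_x(f)\Bigr\|_2\le C\Bigl(1+\frac{\ln|\mathcal F|}{\ell}\Bigr).
\]
\end{lemma}
The proof is in Appendix~\ref{app:one}. The expected underestimate is proportional to the variance, although the algorithm never computes a variance. The next lemma, proved in Appendix~\ref{app:all}, handles all $H$ value functions together.

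\begin{lemma}[All steps at once]\label{lem:all}
In cases (a) and (b) there are deterministic weights $w_h(x)\ge0$ with $\E\sum_hw_h(x_h)\le C$ for every policy and initial state. For each $j$ there are also random variables $\xi_x\ge0$ with $\|\xi_x\|_2\le C$ such that, on $\cE_j$,
\[
(\hP_{x,n}-P_x)V^*_{h+1}\le\lambda_jw_h(x)+\xi_xb_j(n)+C\beta_j/n\qquad\text{for all }x,h,n.
\]
\end{lemma}

It remains to sum the adjustments. Let $N^j(x)$ be the count at the start of epoch $j$. Let $M_j(x)$ be the number of visits during the epoch, and put $\bar M_j(x)=\E M_j(x)$. Define the \emph{growth} of the counts by
\[
y_j=\frac1{SA}\sum_x\E\,\frac{\bar M_j(x)}{N^j(x)\vee\nu_j}.
\]
Since $\sum_x\bar M_j(x)=2^jH$, we always have $y_j\le H$. Let $R_j$ be the expected sum of the gaps in epoch $j$.

\begin{lemma}[Regret and growth bound each other]\label{lem:growth}
Under Assumption~\ref{ass} there are numbers $U_j\ge0$ such that
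\begin{align}
U_j+R_j&\le C\bigl[\Gamma_j\ln(e+y_j)+S^2AL_j^2\bigr]&&\text{for all }j,\label{eq:I}\\
\Gamma_j\,y_{j+1}&\le C\bigl[U_j+R_{j+1}+\Gamma_j\bigr]&&\text{if }H\lambda_j\le1.\label{eq:II}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:growth}. The number $U_j$ measures how much the plans of epoch $j$ overestimate the optimum. For \eqref{eq:II} we compare those plans with the algorithm's own average behavior in the \emph{next} epoch. If that behavior multiplies many counts, it would have collected large adjustments already in epoch $j$. Then either it has large regret or the plans of epoch $j$ were very optimistic. Growth enters \eqref{eq:II} linearly and \eqref{eq:I} logarithmically, so together the two inequalities force it down.

\begin{theorem}\label{thm:main}
Let $L=\ln(2SAHK)$ in the episodic cases and $L=\ln(2SADT)$ for average reward. AQ-VI, run on the normalized rewards, has the following guarantees for all $K,T\ge1$.
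\begin{enumerate}[label=(\roman*)]
\item In a stationary episodic MDP with rewards in $[0,1]$,
\[
\Reg(K)\le C\bigl(H\sqrt{SAK}+SAH^2\ln(eH)+S^2AHL^3\bigr).
\]
\item In an average-reward MDP with rewards in $[0,1]$ and diameter at most $D$,
\[
\Reg(T)\le C\bigl(\sqrt{DSAT}+SAD^2\ln(eD)+S^2ADL^3\bigr).
\]
\item In a stationary episodic MDP with $r\ge0$ and $V_1^*\le1$, for $\ell=2+\ln\min\{S,H\}$,
\[
\Reg(K)\le C\bigl(\sqrt{\ell SAK}+\ell SAH\ln(eH)+S^2AL^3\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For rewards in $[0,1]$, the minimax expected regret is, up to universal constants,
\begin{enumerate}[label=(\roman*)]
\item $H\sqrt{SAK}$, if $S\ge3$, $A,H\ge2$ and $K\ge SAH^2\ln^2(eH)+S^3AL^6$;
\item $\sqrt{DSAT}$, if $S,A\ge10$, $D\ge20\log_AS$ and $T\ge SAD^3\ln^2(eD)+S^3ADL^6$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. Part (i) of the theorem removes the logarithm from the leading term of \citet{azar}, for expected regret with a fixed initial law. It also contains the step-dependent case. Adding the step index to the state gives a stationary MDP with $SH$ states, and (i) returns the rate $\sqrt{H^3SAK}$ of \citet{zamirlog} for large $K$. Part (ii) shows that the lower bound of \citet{jaksch} is tight up to a constant.

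Part (iii) complements the negative result of \citet{harder}. For large $K$, the total-reward model is harder than a contextual bandit by at most a factor $O(\sqrt\ell)$. By (i), the factor is constant when each step pays at most $1/H$.

\section{Conclusions}
A quantile level set by relative visit counts attains the minimax regret of stationary tabular MDPs up to a universal constant, in both the episodic and the average-reward model. Stationarity makes the value functions regular in time, and the smooth tail of the schedule keeps the counts from growing abruptly.

The guarantees are in expectation. They assume known rewards, and either a fixed initial law or a known diameter bound. The burn-in is polynomial and is probably not optimal. We have not proved a lower bound matching Theorem~\ref{thm:main}(iii), so the exact rate under a total-reward bound is not determined here.

\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
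\renewcommand{\theequation}{EC.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix: Proofs}
When the epoch is fixed, we drop the index $j$ from $b,c,\nu,\lambda,\beta$ and $\cE$.

\section{Proof of Proposition~\ref{prop:shift}}\label{app:shift}
Since $r\ge0$, the function $W_t$ is nondecreasing in $t$, and $W_t(s)\ge P_xW_{t-1}$ for every integer $t$ and every $x=(s,a)$. Telescoping along the trajectory therefore gives, for every integer $\tau$,
\begin{equation}\label{eq:drift}
\E\sum_{h=1}^H\bigl|W_{H-h+1+\tau}(s_h)-P_{x_h}W_{H-h+\tau}\bigr|\le\|W_{H+\tau}\|_\infty.
\end{equation}
For any functions $F_1,\dots,F_{H+1}$ bounded in absolute value by $\eta$,
\begin{align}
\E\sum_h\V_{x_h}(F_{h+1})
&=\E\bigl[F_{H+1}(s_{H+1})^2-F_1(s_1)^2\bigr]+\E\sum_h\bigl[F_h(s_h)^2-(P_{x_h}F_{h+1})^2\bigr]\notag\\
&\le\eta^2+2\eta\,\E\sum_h|F_h(s_h)-P_{x_h}F_{h+1}|.\label{eq:var}
\end{align}
Taking $F_h=V_h^*$ and $\eta=1$ proves (i).

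For (iii), we have $\|W_1-W_0\|_\infty\le1/H$, and the Bellman operator is nonexpansive. Hence $\|W_{t+1}-W_t\|_\infty\le1/H$ for all $t$. Take $F_h=W_{H-h+1+\tau}-W_{H-h+1}$ and $\eta=|\tau|/H\le2$. By \eqref{eq:drift} with shifts $\tau$ and $0$, the last expectation in \eqref{eq:var} is at most $3+1$. The total is at most $\eta^2+8\eta\le10\eta$.

For (ii), let $\Phi_h(s)=\sum_{s'}|V_h^*(s)-V_h^*(s')|$. In $P_x\Phi_{h+1}$, keep the term $s'=s$ and apply Jensen's inequality and the triangle inequality to the others:
\[
P_x\Phi_{h+1}\ge P_x|V^*_{h+1}-V^*_{h+1}(s)|+\Phi_h(s)-S\bigl(V_h^*(s)-P_xV^*_{h+1}\bigr)-\sum_{s'}(V_h^*-V^*_{h+1})(s').
\]
Sum along the trajectory and take expectations. Each of the last two terms contributes at most $S$ in absolute value, while $\Phi_{H+1}=0\le\Phi_1$. \qed

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
By Bernstein's inequality and a union bound,
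\[
|\hP_{x,n}(s')-P_x(s')|\le\sqrt{2P_x(s')L_j/n}+L_j/n\qquad\text{for all }x,s',n,
\]
except with probability $2S^2A\,2^{j+1}He^{-L_j}=1/(2^jH)$. Center $f$ at $P_xf$ and apply Cauchy--Schwarz. For $\spn(f)\le13$ this gives
\[
|(\hP_{x,n}-P_x)f|\le\sqrt{\frac{2SL_j\V_x(f)}n}+\frac{13SL_j}n\le\frac{\V_x(f)}{72}+\frac{49SL_j}n,
\]
which proves the first claim.

Now let $\spn(f)\le1$ and $\sigma^2=\V_x(f)\le1/4$. The case $\sigma=0$ is trivial. Fix a sign and put $X_n=\pm n(\hP_{x,n}-P_x)f$. For $v\ge0$ and $a>0$, we claim that
\begin{equation}\label{eq:line}
\PP\bigl(\cE,\ \exists n:X_n>nv+a+\beta\bigr)\le e^{-va/\sigma^2}.
\end{equation}
If $v>\sigma^2$, the event is empty by \eqref{eq:crude}. Otherwise let $\theta=v/\sigma^2\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that $\exp(\theta X_n-n\theta^2\sigma^2)$ is a supermartingale. Its maximal inequality gives \eqref{eq:line}.

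For $i\ge0$, let $a_i=c\sqrt{2^{-i}\ln(1+2^i)}\ge0.8\,c\,2^{-i/2}$. This is the value of $nb(n)$ at $n=\nu2^{-i}$. Fix $u\ge0$ and $z\ge1$. If $n>\nu$, then $nb(n)\ge a_0$. If $\nu2^{-i}<n\le\nu2^{1-i}$ with $i\ge1$, then
\[
znb(n)\ge za_i\ge n\,\frac{za_i2^i}{4\nu}+\frac{za_i}2.
\]
Apply \eqref{eq:line} to each of these ranges. Using $\sigma^2\le1/4$ and $a_i^22^i/\nu\ge\ell i\ln2$, we obtain
\begin{equation}\label{eq:peel}
\PP\bigl(\cE,\ \exists n:X_n/n>u+zb(n)+\beta/n\bigr)\le\sum_{i\ge0}2^{-iz^2\ell/2}\exp\Bigl(-\frac{uza_i}{2\sigma^2}\Bigr).
\end{equation}
Set $z=1$ and integrate over $u$. Since $\ell\ge2$ and $1/c=\lambda/\ell$,
\[
\E Z_x(f)\le\sum_{i\ge0}2^{-i}\frac{2\sigma^2}{a_i}\le\frac{9\sigma^2}c\le5\lambda\sigma^2.
\]
Next set $u=\lambda\sigma^2$. The term $i=0$ in \eqref{eq:peel} is at most $e^{-0.4z\ell}$, and the others sum to at most $2\cdot2^{-z\ell/2}$. A union bound over signs and functions gives
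\[
\PP\Bigl(\max_{f\in\mathcal F}\xi_x(f)>z\Bigr)\le6|\mathcal F|e^{-z\ell/3},\qquad z\ge1.
\]
Integrating this tail proves the last claim. \qed

\section{Proof of Lemma~\ref{lem:all}}\label{app:all}
\paragraph{Case (a).}
Choose $p$ with $H\le2^p<2H$. For $0\le t<2^p$ and $0\le i\le p$, let $W_t^{(i)}$ be the average of $W_{t'}$ over the dyadic block of $2^{p-i}$ indices containing $t$. Put
\[
f_{0,t}=W_t^{(0)},\qquad f_{i,t}=W_t^{(i)}-W_t^{(i-1)}\quad(i\ge1).
\]
Then $W_t=\sum_{i=0}^pf_{i,t}$, and level $i$ contains at most $2^i$ distinct functions. Since $\|W_{t+1}-W_t\|_\infty\le1/H$, we have $\spn(f_{i,t})\le8\cdot2^{-i}$.

Variance is a convex function of its argument, so
\[
\V_x(W_t^{(i)}-W_t)\le2^{i-p}\sum_{|\tau|<2^{p-i}}\V_x(W_{t+\tau}-W_t).
\]
The set of shifts on the right does not depend on $t$. Put $t=H-h$ and $x=x_h$, and apply Proposition~\ref{prop:shift}(iii) to each shift. Under any policy, the expected sum over $h$ of the left side is at most $40\cdot2^{-i}$. Now use $\V(f+f')\le2\V(f)+2\V(f')$, together with Proposition~\ref{prop:shift}(i) when $i=0$, to get
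\begin{equation}\label{eq:level}
\E\sum_h\V_{x_h}(f_{i,H-h})\le240\cdot2^{-i}.
\end{equation}

The functions $\tilde f_{i,t}=2^{i/2}f_{i,t}/8$ have span at most one. Define
\[
w_h(x)=\frac18\sum_{i=0}^p2^{i/2}\V_x(f_{i,H-h}),\qquad
\xi_x=8\sum_{i=0}^p2^{-i/2}\max_t\xi_x(\tilde f_{i,t}).
\]
By \eqref{eq:level}, $\E\sum_hw_h(x_h)\le30\sum_i2^{-i/2}\le C$. By Lemma~\ref{lem:one} and the triangle inequality, $\|\xi_x\|_2\le C\sum_i(1+i)2^{-i/2}\le C$. Finally, $V^*_{h+1}=8\sum_i2^{-i/2}\tilde f_{i,H-h}$. Applying the definition of $\xi_x(\cdot)$ to each summand gives the claimed inequality.

\paragraph{Case (b).}
If $H\le S$, take $w_h(x)=\V_x(V^*_{h+1})$ and $\xi_x=\max_h\xi_x(V^*_{h+1})$. Proposition~\ref{prop:shift}(i) and Lemma~\ref{lem:one} suffice, because $\ell\ge\ln H$.

If $H>S$, let $\eta=S^{-2}$, and round $V^*_{h+1}$ down coordinatewise to multiples of $\eta$. Call the result $\bar V_h$. These vectors form a monotone sequence, so at most $S^3+1$ of them are distinct. Fix $x=(s,a)$, and define coordinatewise
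\[
\Delta_h=V^*_{h+1}-V^*_{h+1}(s),\qquad
\bar\Delta_h=\bar V_h-\bar V_h(s),\qquad
f_h=\operatorname{sign}(\bar\Delta_h)\,(|\bar\Delta_h|-\eta)_+.
\]
Since $|\Delta_h-\bar\Delta_h|\le\eta$, each coordinate of $f_h$ lies between $0$ and that of $\Delta_h$. Hence $\spn(f_h)\le1$, and the remainder $e_h=\Delta_h-f_h$ satisfies $|e_h|\le\min\{|\Delta_h|,2\eta\}$.

Let $\xi'_x$ be the maximum of $\xi_x(f)$ over all $f_h$ and the $S$ scaled indicators $\mathbf 1_{s'}/S$. Lemma~\ref{lem:one} gives $\|\xi'_x\|_2\le C$, because $\ell\ge\ln S$. Write $\zeta=\xi'_xb(n)+\beta/n$. On $\cE$, the indicators give $|\hP_{x,n}(s')-P_x(s')|\le\lambda P_x(s')/S+S\zeta$. Consequently
\begin{align*}
|(\hP_{x,n}-P_x)e_h|&\le\lambda P_x|\Delta_h|/S+2\zeta,\\
|(\hP_{x,n}-P_x)f_h|&\le\lambda\V_x(f_h)+\zeta\le\lambda\bigl(2\V_x(V^*_{h+1})+4\eta P_x|\Delta_h|\bigr)+\zeta.
\end{align*}
Take $\xi_x=3\xi'_x$ and $w_h(x)=2\V_x(V^*_{h+1})+5P_x|\Delta_h|/S$. By Proposition~\ref{prop:shift}(i) and (ii), $\E\sum_hw_h(x_h)\le16$. \qed

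\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
\subsection{Preliminaries}
Let $\psi(y)=y+y^2/48$. On $[-12,12]$ its derivative lies in $[1/2,3/2]$, and $\psi(y)\ge y$.

\begin{lemma}\label{lem:psi}
Let $F:\mathcal S\to[-12,12]$, $y\in[-12,12]$ and $p,q\ge0$. If $y-P_xF\le p-q+\V_x(F)/72$, then $\psi(y)-P_x\psi(F)\le\frac32p-\frac12q$.
\end{lemma}
\begin{proof}
We have $P_x\psi(F)=\psi(P_xF)+\V_x(F)/48$. Also, $\psi(y)-\psi(P_xF)=\omega(y-P_xF)$ for some $\omega\in[1/2,3/2]$. Substitute the hypothesis and use $\omega/72\le1/48$.
\end{proof}

A doubling step for $x$ at least doubles $N(x)+1$ before the next plan. Hence at most $SA\log_2(2^{j+1}H)\le SAL_j$ plans of epoch $j$ contain a doubling step. Call a step \emph{regular} if neither it nor an earlier step under the same plan is doubling. If a regular step is the $i$th visit to $x$ overall, the count used by its plan satisfies $1\le N(x)<i\le2N(x)$.

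\begin{lemma}\label{lem:sum}
Let $\xi_x\ge0$ be any random variables with $\|\xi_x\|_2\le C$. Summing over the regular steps of epoch $j$, with $x$ the pair played and $N$ the counts of its plan,
\[
\E\sum\Bigl[(\xi_x+2)b(N(x))+\frac{\beta}{N(x)}\Bigr]\le C\bigl[\Gamma_j\ln(e+y_j)+S^2AL_j^2\bigr].
\]
\end{lemma}
\begin{proof}
At a regular $i$th visit, $1/N(x)\le2/i$. Thus the terms with $\beta$ sum to at most $CS^2AL_j^2$. Since $nb(n)$ increases, we also have $b(N(x))\le2b(i)$.

Discard pairs with $\bar M_j(x)=0$, which are almost surely not visited. For the others, put $Y(x)=\bar M_j(x)/(N^j(x)\vee\nu)$. By \eqref{eq:b},
\[
\sum_{i=N^j(x)+1}^{N^j(x)+M_j(x)}b(i)
\le4c+c\ln\Bigl(1+\frac{M_j(x)}{N^j(x)\vee\nu}\Bigr)
\le c\Bigl[4+\sqrt{\frac{M_j(x)}{\bar M_j(x)}}+\ln(e+Y(x))\Bigr].
\]
The last step uses $\ln(1+uv)\le\ln(1+u)+\ln(1+v)$. Multiply by $\xi_x+2$ and apply Cauchy--Schwarz jointly over a uniform $x$ and the data. The square-root term has second moment at most one. The function $\ln^2(e+\cdot)$ is concave on $[0,\infty)$, so the logarithmic term has second moment at most $\ln^2(e+y_j)$. Finally, $SAc=\Gamma_j$.
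\end{proof}

Define $\kappa(N)=c/(2(N\vee\nu))$ if $H\lambda\le1$, and $\kappa(N)=0$ otherwise. By \eqref{eq:b} and $c/\nu=\lambda$,
\begin{equation}\label{eq:kappa}
0\le\kappa(N)\le1/H,\qquad\kappa(N)\le b(N)\quad(N\ge1).
\end{equation}
The counts of every plan in epoch $j$ satisfy $N\le N^{j+1}$, and $\nu_j\le\nu_{j+1}$. So if $H\lambda_j\le1$,
\begin{equation}\label{eq:next}
\sum_x\bar M_{j+1}(x)\,\E\kappa(N(x))\ge\tfrac12\Gamma_j\,y_{j+1}.
\end{equation}

\subsection{The Episodic Cases}
For the plan of episode $k$, put $G_h=V_h-V_h^*$. It takes values in $[-1,12]$, and $G_{H+1}=0$. Let $O_j=\E\sum_kG_1(s_1^k)$, summed over the episodes of epoch $j$, and set $U_j=\max\{O_j,0\}$.

\paragraph{The Policy Played.}
Consider a regular step at $x=(s,a)$, and write $N=N(x)$. On $\cE$, equation \eqref{eq:planE}, Lemma~\ref{lem:all} and \eqref{eq:crude} give
\begin{align*}
G_h(s)-P_xG_{h+1}&\le(\hP_x-P_x)(V^*_{h+1}+G_{h+1})+2b(N)+2\beta/N-\gap_h(x)\\
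&\le p-\gap_h(x)+\V_x(G_{h+1})/72,
\end{align*}
where $p=\lambda w_h(x)+(\xi_x+2)b(N)+C\beta/N$. By Lemma~\ref{lem:psi} on $\cE$, and by boundedness off $\cE$, every regular step satisfies
\begin{equation}\label{eq:played}
\psi(G_h(s))-P_x\psi(G_{h+1})+\tfrac12\gap_h(x)\le\tfrac32p+C\mathbf 1_{\cE^c}.
\end{equation}
Let $\tau$ be the first doubling step of the episode, or $H+1$ if there is none. Whether $h<\tau$ is known before $s_{h+1}$ is drawn. Hence the first two terms of \eqref{eq:played}, summed over $h<\tau$, have expectation
\[
\E\bigl[\psi(G_1(s_1))-\psi(G_\tau(s_\tau))\bigr]\ge\E G_1(s_1)-C\,\PP(\tau\le H).
\]
The expected sum of the gaps from step $\tau$ onward is at most $\PP(\tau\le H)$, since $V^*_\tau\le1$. Now sum over the epoch. Episodes with a doubling step contribute at most $CSAL_j$. The event $\cE^c$ contributes at most $C$, and the weights $w_h$ contribute at most $C2^j\lambda=C\Gamma_j$. With Lemma~\ref{lem:sum},
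\begin{equation}\label{eq:Oupper}
O_j+\tfrac12R_j\le C\bigl[\Gamma_j\ln(e+y_j)+S^2AL_j^2\bigr].
\end{equation}

\paragraph{A Fixed Comparison Policy.}
Fix a deterministic Markov policy $\pi$ that does not depend on the data. Condition on all the sample sequences and on the plan of episode $k$, and suppose that $\cE$ holds. Run $\pi$ on a fresh independent trajectory from $\mu$, with expectation $\E^\pi$. Let $\tau'$ be its first step with $(\cQ V_{h+1})(x_h)=12$, or $H+1$ if there is none.

For $h<\tau'$ the backup is not truncated and $N(x_h)\ge1$. Use $V_h(s)\ge(\cQ V_{h+1})(x)$, the definition of $Z_x$, \eqref{eq:crude} and \eqref{eq:kappa}. At $x=x_h$ they give
\[
G_h(s)-P_xG_{h+1}\ge\kappa(N(x))-\gap_h(x)-Z_x(V^*_{h+1})-\V_x(G_{h+1})/72.
\]
Apply Lemma~\ref{lem:psi} to $-G$ and telescope:
\[
\E^\pi\psi(-G_1(s_1))\le\E^\pi\Bigl[\psi(-G_{\tau'}(s_{\tau'}))+\sum_{h<\tau'}\Bigl(\tfrac32\gap_h(x_h)+\tfrac32Z_{x_h}(V^*_{h+1})-\tfrac12\kappa(N(x_h))\Bigr)\Bigr].
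\]
If $\tau'\le H$, then $G_{\tau'}(s_{\tau'})\ge11$, so the terminal term is below $-1$. By \eqref{eq:kappa}, the omitted values of $\kappa$ sum to at most one. We may therefore drop the terminal term and extend the sum to all $h$. The left side is at least $-\E^\pi G_1(s_1)$.

Now average over the data. Because $\pi$ is fixed, Lemma~\ref{lem:one} and Proposition~\ref{prop:shift}(i) bound the expected sum of the $Z$ terms by $15\lambda$. Off $\cE$, use $G_1\ge-1$. The state $s_1^k$ has law $\mu$ and is independent of the plan, so
\begin{equation}\label{eq:compare}
\E G_1(s_1^k)\ge\tfrac12\sum_xd^\pi(x)\,\E\kappa(N(x))-\tfrac32\rho(\pi)-C\lambda-2^{1-j}.
\end{equation}
Here $d^\pi(x)$ is the expected number of visits to $x$ in one episode of $\pi$, and $\rho(\pi)$ is its expected regret in one episode.

Take $\pi$ optimal and sum over the epoch. Since $\Gamma_j\ge1$, this gives $O_j\ge-C\Gamma_j$. Together with \eqref{eq:Oupper}, it proves \eqref{eq:I}.

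\paragraph{Comparison with the Next Epoch.}
Inequality \eqref{eq:compare} is a deterministic statement that holds for every $\pi$, so we may average it over any distribution of policies. Use the unconditional law of $\pi_{k'}$, where $k'$ is uniform in epoch $j+1$. Then $d^\pi$ averages to $\bar M_{j+1}/2^{j+1}$, and $\rho(\pi)$ averages to $R_{j+1}/2^{j+1}$. If $H\lambda_j\le1$, summing over the $2^j$ episodes and using \eqref{eq:next} gives
\[
O_j\ge\tfrac18\Gamma_j\,y_{j+1}-\tfrac34R_{j+1}-C\Gamma_j.
\]
This proves \eqref{eq:II}.

\subsection{The Average-Reward Case}
Call $d$ a \emph{flow of length $m$} if it lists the expected visit counts of a trajectory segment of finite expected length $m$. The segment may use any strategy, starts at a fixed time and ends at a stopping time. Telescoping shows that
\[
\Bigl|\sum_xd(x)\bigl(f(s)-P_xf\bigr)\Bigr|\le\spn(f)\qquad\text{for every }f.
\]
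Since $r,g^*\in[0,1/D]$ and $V^*\in[0,1]$, we have
\begin{align*}
\gap(x)&\le V^*(s)-P_xV^*+1/D,\\
\V_x(V^*)&\le P_x\bigl[(V^*)^2\bigr]-V^*(s)^2+2\bigl(\gap(x)+1/D\bigr).
\end{align*}
Therefore
\begin{equation}\label{eq:flow}
\langle d,\gap\rangle\le1+m/D,\qquad\langle d,\V(V^*)\rangle\le3+4m/D.
\end{equation}

For a plan $(g,u)$ of epoch $j$, put $G=u-V^*\in[-1,12]$ and $\epsilon=g-g^*$. Let $\epsilon_+$ and $\epsilon_-$ be the positive and negative parts of $\epsilon$. Write $Z_x=Z_x(V^*)$ and $\iota=12(1-\gamma_j)=1/(2^jD)$. Call $s$ \emph{capped} if $g+u(s)=12$.

On $\cE$, every action at an uncapped state has $N(x)\ge1$ and satisfies
\[
G(s)-P_xG\ge\kappa(N(x))-\epsilon-\iota-\gap(x)-Z_x-\V_x(G)/72,
\]
by \eqref{eq:planA}, \eqref{eq:crude} and \eqref{eq:kappa}. Lemma~\ref{lem:psi} turns this into
\begin{equation}\label{eq:avglower}
\psi(-G(s))-P_x\psi(-G)\le\tfrac32\bigl(\epsilon_++\iota+\gap(x)+Z_x\bigr)-\tfrac12\bigl(\epsilon_-+\kappa(N(x))\bigr).
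\end{equation}

\paragraph{Capped States.}
We claim that on $\cE$, if some state is capped, then $\epsilon\ge1/D$. Suppose instead that $\epsilon<1/D$, so that $g<2$. Start a fresh trajectory at a state with $u=0$, and reach the capped set in expected time at most $D$. At the start, $\psi(-G)\ge0$. At the end, $G>9$, so $\psi(-G)<-7$. Thus the left side of \eqref{eq:avglower} sums to at least $7$ in expectation.

On the other hand, $Z_x\le\V_x(V^*)/72$ by \eqref{eq:crude}. By \eqref{eq:flow}, the right side sums to at most $\frac32(1+1+2+7/72)<7$. This contradiction proves the claim.

\paragraph{A Fixed Comparison Flow.}
On $\cE$, every plan and every flow $d$ of length $m\ge2^jD$ satisfy
\begin{equation}\label{eq:avgcompare}
\epsilon_-+\frac{\langle d,\kappa(N)\rangle}m\le3\epsilon_++\frac{3\langle d,\gap+Z\rangle}m+\frac C{2^jD}.
\end{equation}
If no state is capped, this follows by summing \eqref{eq:avglower} against $d$. Otherwise the claim and \eqref{eq:kappa} show that the left side is at most $1/D\le\epsilon_+$. For a deterministic $d$, Lemma~\ref{lem:one} and \eqref{eq:flow} give $\E\langle d,Z\rangle/m\le35\lambda/D$.

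Let $U_j$ and $U_j^-$ be the expected sums of $\epsilon_+$ and $\epsilon_-$ over the $2^jD$ steps of the epoch. In these sums, $\cE^c$ contributes at most $C$. First take $d$ to be a flow that uses only actions with zero gap. Since $\epsilon_+=0$ whenever $\epsilon_->0$, inequality \eqref{eq:avgcompare} gives $U_j^-\le C\Gamma_j$.

Next take $d=\bar M_{j+1}$, a deterministic flow of length $2^{j+1}D$. If $H\lambda_j\le1$, then \eqref{eq:avgcompare} and \eqref{eq:next} give
\[
\tfrac14\Gamma_j\,y_{j+1}\le3U_j+\tfrac32R_{j+1}+C\Gamma_j.
\]
This proves \eqref{eq:II}.

\paragraph{The Actions Played.}
At a regular step, $g+u(s)\le r(x)+\hP_xu+2b(N)+2\beta/N$, where $N=N(x)$. Put
\[
p=\lambda\V_x(V^*)+(\xi_x(V^*)+2)b(N)+4\beta/N.
\]
On $\cE$ it follows that $G(s)-P_xG\le p-\epsilon-\gap(x)+\V_x(G)/72$. By Lemma~\ref{lem:psi},
\[
\psi(G(s))-P_x\psi(G)+\tfrac12\bigl(\gap(x)+\epsilon_+\bigr)\le\tfrac32(p+\epsilon_-).
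\]
At doubling steps, and off $\cE$, the left side is at most $C$. The first two terms telescope in expectation within each plan, and the epoch has at most $1+SAL_j$ plans. By \eqref{eq:flow}, the variance terms in $p$ contribute at most $C\Gamma_j$. Lemmas~\ref{lem:one} and~\ref{lem:sum}, together with $U_j^-\le C\Gamma_j$, now give \eqref{eq:I}. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work under Assumption~\ref{ass}. Let $J$ be the epoch containing the last step. Gaps are nonnegative, so completing this epoch can only increase their sum. Put $z_j=\ln(e+y_j)\ge1$ and $B_j=S^2AL_j^2$. Let $j_0$ be the least $j$ with $2^j\ge\ell SAH^2$, which is the condition $H\lambda_j\le1$.

For $j\ge j_0$, substitute \eqref{eq:I} for epochs $j$ and $j+1$ into \eqref{eq:II}. Since $\Gamma_{j+1}=\sqrt2\,\Gamma_j$, there is a universal $C_1$ with
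\[
\Gamma_{j+1}e^{z_{j+1}}\le C_1\bigl(\Gamma_jz_j+\Gamma_{j+1}z_{j+1}+B_{j+1}\bigr).
\]
There is also a universal $C_2$ such that $e^z\ge3C_1z-C_2$ for all $z$. Hence
\[
\Gamma_{j+1}z_{j+1}\le\tfrac12\Gamma_jz_j+C(\Gamma_{j+1}+B_{j+1}),\qquad j\ge j_0.
\]
For the earlier epochs, $y_j\le H$ and $\Gamma_{j_0}\le\sqrt2\,\ell SAH$ give
\[
\sum_{j\le j_0}\Gamma_jz_j\le C\ell SAH\ln(eH).
\]
Sum the recursion over $j_0\le j<J$, and absorb the terms with coefficient $1/2$. Applying \eqref{eq:I} once more,
\[
\sum_{j\le J}R_j\le C\sum_{j\le J}(\Gamma_jz_j+B_j)\le C\bigl(\sqrt{\ell SA2^J}+\ell SAH\ln(eH)+S^2AL_J^3\bigr).
\]
In all cases $L_J\le CL$. In the episodic cases $2^J\le K$. This proves (iii), and it proves (i) after multiplication by $H$. For average reward, $2^J\le T/D+1$. Using \eqref{eq:avgreg} and multiplying by $D$ proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
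Under the stated conditions, the first term of each bound in Theorem~\ref{thm:main} dominates. For the lower bound in (ii), we use Theorem~5 of \citet{jaksch}. It states that if $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, then every algorithm has expected regret at least $0.015\sqrt{DSAT}$ on some MDP with $S$ states, $A$ actions and diameter at most $D$. The rewards in their construction are fixed functions of the state.

For (i) we recall the classical argument of \citet{auer}. Take two absorbing states with rewards $1$ and $0$. Let $\mu$ be uniform on the other $S'=S-2$ states, which pay nothing. From each of them, one independently and uniformly chosen \emph{special} action leads to the rewarding state with probability $1/2+\varepsilon$. Every other action leads there with probability $1/2$. The remaining probability goes to the other absorbing state. Set $\varepsilon=\frac18\sqrt{S'A/K}\le\frac18$.

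Fix an initial state $s$ and the special actions of the other states. Let $\PP_a$ be the law of the interaction when $a$ is special at $s$, and let $\PP_0$ be the law when no action is special there. With $N(s,a)$ denoting the final count,
\[
\mathrm{KL}(\PP_0\,\|\,\PP_a)\le4\varepsilon^2\,\E_0N(s,a),\qquad\sum_a\E_0N(s,a)=K/S'.
\]
By Pinsker's and Jensen's inequalities, the action planned for $s$ in any given episode is special with probability at most $1/A+\sqrt{2\varepsilon^2K/(S'A)}\le3/4$. The average regret over the family is therefore at least $(H-1)K\varepsilon/4$, which is of order $H\sqrt{SAK}$.
\end{proof}

\end{document}
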